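# A Sharp Threshold for Bayesian Thin-Plate Registration of Weakly Dependent Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Rangarajan proposed registering two modalities by combining a thin-plate prior of weight $\lambda$ with a conditional density estimate that stands in for the unknown likelihood. We determine how accurate the histogram version of this posterior is, and how accurate any method can be, when the mutual information $I$ per pixel is weak. Our model is two-dimensional and periodic, with an i.i.d. moving image, nearest-neighbor interpolation and a true displacement drawn from the prior. The number of pixels $N$ tends to infinity with $\lambda$ fixed and $NI$ convergent, and then $\lambda NI$ is taken small. In this regime the attainable error is
$$\exp\exp\frac{1+o(1)}{4\pi\lambda NI}$$
pixels, unless the displacement itself is smaller. No method does better, even with the true likelihood, and a sample from the histogram posterior does this well without it. The dependence between the images becomes detectable as $4\pi\lambda NI\log\log(1/\lambda)$ crosses $1$.

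## 1 Introduction

Multimodality registration aligns images whose intensities are related in an unknown way. The standard approach estimates that relation from the images themselves and maximizes mutual information [8], [13]. With a flexible deformation, the same pixels must determine both the intensity relation and a great many geometric parameters.

Zhang and Rangarajan [14] cast this problem in Bayesian form, with a thin-plate prior and an estimated conditional density as a "drop-in" likelihood. They gave a sufficient condition for consistency in terms of the number of allowed displacement fields, and left open what happens when only the prior restricts the field. Counting arguments require the images to carry more information than it takes to describe the deformation. They do not say whether that much is needed, or whether the drop-in likelihood can be trusted with less.

We answer both questions for a planar model with i.i.d. pixels, a correctly specified prior and mutual information of order $1/N$. As the information per degree of freedom falls, registration never becomes impossible, but the best error grows doubly exponentially. We find the exact constant in the second exponent and prove that the drop-in posterior attains it. Behind this law lies the geometry of the set on which two random thin-plate fields agree. That set forms nested clusters, and the same branching rate governs both our lower bound and our estimator.

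For rigid transformations of i.i.d. images, Raman and Varshney [10] proved optimality properties of mutual information. Generative non-rigid models with posterior sampling are developed in [1], [6]. The closest mathematical work concerns paths rather than surfaces. Second moments of path intersections give detection bounds in [2]. Iterated quadratic statistics are used in [7], and we borrow that idea in Section 3.2. Directed polymers with two transverse dimensions have a related threshold with a single logarithm [3], [5]. We also use the conditional-variance method for Gaussian fields [9], Schwartz's testing argument for posteriors [11], and standard facts on concentration [4] and limits of experiments [12]. To our knowledge, no sharp threshold has been published for the thin-plate model.

## 2 Bayesian registration with weak dependence: Deriving a threshold

### 2.1 Conditional density estimation

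The pixels are $i\in(\mathbb Z/n\mathbb Z)^2$, and $N=n^2$. Intensities are binned into finite sets, with strictly positive distributions $p$ and $q$. The moving image $Y$ is i.i.d. with law $q$. Given $Y$ and a displacement field $u$, the pixels $X_i$ of the fixed image are independent with laws $P_N(\cdot\mid Y_{i+[u_i]})$. Here $[\cdot]$ rounds to $\mathbb Z^2$. We take
$$P_N(a\mid b)=p(a)\bigl(1+\theta(a,b)/\sqrt N\bigr).\tag{1}$$
The array $\theta$ lies in the space $\Theta$ defined by $\sum_a p(a)\theta(a,b)=\sum_b q(b)\theta(a,b)=0$, with norm $|\theta|^2=\sum p(a)q(b)\theta(a,b)^2$. The mutual information of corresponding pixels, in nats, satisfies $NI\to|\theta|^2/2$.

Let $\hat P_u$ be the conditional histogram of the pairs $(X_i,Y_{i+[u_i]})$, with empty rows set to $p$. This is the zero-bandwidth case of the estimator in [14]. The drop-in likelihood is
$$\prod_i\hat P_u(X_i\mid Y_{i+[u_i]})=\max_P\prod_iP(X_i\mid Y_{i+[u_i]}).\tag{2}$$
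Its logarithm is $N$ times the empirical mutual information, plus a term independent of $u$.

### 2.2 Bayesian non-rigid registration

The prior of [14] is proportional to $\exp(-N\lambda\int|\nabla^2u|^2)$, in pixel units. Put $L=(2\lambda)^{-1/2}$ and place pixel $i$ at $x_i=Li/n$ in the torus $\mathbb T=(\mathbb R/L\mathbb Z)^2$. We continue to measure $u$ in pixels. The prior becomes $\exp(-\frac12\int_{\mathbb T}|\Delta u|^2)$.

Precisely, the two components of $u$ are independent, continuous, centered Gaussian fields of zero average, with squared Cameron–Martin norm $\int(\Delta f)^2$. The true field is drawn from this prior, independently of $Y$. The law of $u(L\,\cdot)/L$ does not depend on $L$. Displacements are therefore of order $L$ pixels, and
$$\Pr(\|u\|_\infty>U)\le Ce^{-cU^2/L^2}.\tag{3}$$

The *drop-in posterior* $\hat\Pi$ is the prior reweighted by (2). The governing parameter is
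$$g=|\theta|^2/L^2=\lim_{N\to\infty}4\lambda NI,$$
which is twice the mutual information in a unit square of $\mathbb T$.

Our question is how close one can come to the true field when $g$ is small. Fix $\varepsilon,\eta\in(0,1)$ and set
$$R_\pm=\exp\exp\frac{1\pm\varepsilon}{\pi g}.$$
Let $\mathrm{TV}_N$ be the total variation distance between the law of $(X,Y)$ and that of two independent i.i.d. images with laws $p$ and $q$. Constants depend only on $p,q,\varepsilon,\eta$.

**Theorem 1:** For all sufficiently small $g>0$, every $\lambda>0$, every $R\ge1$ and every estimator $\hat u$, which may use the true likelihood,
$$\limsup_{N\to\infty}\frac1N\sum_i\Pr(|\hat u_i-u_i|\le R)\le\frac{CR}{\min(R_-,L)}.$$
If $L\le R_-$, then $\limsup_N\mathrm{TV}_N\le C\sqrt g$.

**Theorem 2:** For all sufficiently small $g>0$ and every $\lambda>0$, a sample $u'$ from $\hat\Pi$ satisfies
$$\limsup_{N\to\infty}\frac1N\sum_i\Pr(|u'_i-u_i|>R_+)\le\eta.$$
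If $L\ge R_+$, two further statements hold. First, $\liminf_N\mathrm{TV}_N\ge1-\eta$. Second, with asymptotic probability at least $1-\eta$, the projection of $\sqrt N(\hat P_{u'}/p-1)$ on $\Theta$ is within $\eta|\theta|$ of $\theta$.

In particular, let $N\to\infty$ and then $\lambda\to0$, with $4\pi\lambda NI\log\log(1/\lambda)$ tending to a constant. The total variation distance tends to $0$ if that constant is below $1$, and to $1$ if it is above $1$.

### 2.3 The limit of many pixels

Write $1_u(x,z)=1\{z=[u(x)]\}$ for the indicator of the *graph* of $u$ in $\mathbb T\times\mathbb Z^2$. In the *white noise model* we observe
$$d\xi=(\theta/L)\,1_u\,dx+dW,$$
where $W$ is standard $\Theta$-valued white noise on $\mathbb T\times\mathbb Z^2$. The component along $\theta$ is the scalar observation $\sqrt g\,1_u\,dx+dW$, which we say has *strength* $g$. The other components are independent of $u$.

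For a set $\mathcal A$ of fields, let $Z_N(\mathcal A)$ be the prior integral over $\mathcal A$ of $\prod_iP_N(X_i\mid Y_{i+[u_i]})/p(X_i)$.

**Lemma 1:** Fix $\lambda$.

(i) Consider a possibly randomized rule with finitely many outputs in the white noise model. Consider also finitely many sequences of likelihoods of the form $p(a)\bigl(1+(\theta'(a,b)+\mu(a)+o(1))/\sqrt N\bigr)$, with $\theta'\in\Theta$. There are rules based on the images such that, under each sequence, the joint law of $u$ and the output converges to its white noise counterpart with parameter $\theta'$.

(ii) For independent images, finitely many variables $Z_N(\mathcal A)$ converge jointly in law to their white noise counterparts and are uniformly integrable.

**Proof:** Let $f$ be $\Theta$-valued, Riemann integrable in $x$ and finitely supported in $z$. Put
$$\xi_N(f)=\frac L{\sqrt N}\sum_{i,z}f(x_i,z)(X_i,Y_{i+z}).$$
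Given $u$, the summands are bounded and have a bounded range of dependence. For independent images they are orthogonal, because arrays in $\Theta$ are centered in both variables. Almost surely $1_u$ is Riemann integrable. Under each sequence in (i), the central limit theorem therefore gives $\xi_N(f)\to\xi(f)$, jointly for finitely many $f$.

Under finitely many laws, any rule can be approximated in probability by an almost everywhere continuous function of finitely many coordinates $\xi(f)$ and the auxiliary randomness. A diagonal argument gives (i).

The log likelihood ratio of $u$ is $\xi_N(\theta1_u/L)-|\theta|^2/2+o_P(1)$. So finitely many likelihood ratios converge jointly, and their limits have mean one. With $u$ drawn from the prior, they are thus uniformly integrable. Averages over many independent prior draws then approximate $Z_N(\mathcal A)$ in $L^1$, uniformly in $N$. This gives (ii). ∎

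## 3 Proofs

### 3.1 A lower bound for every method

For independent prior draws $u,u'$, let $\mathcal O$ be the area of $\{x:[u(x)]=[u'(x)]\}$. At strength $g$, the white noise likelihood ratio has second moment $\mathbb Ee^{g\mathcal O}$ under pure noise.

**Proposition 1:** If $g$ is sufficiently small, $3\le\rho\le L/4$ and $\pi g\log\log\rho\le1-\varepsilon$, then
$$\mathbb Ee^{g\mathcal O}\le\exp(CgL^2/\rho^2).$$

**Proof:** *Step 1: Conditional variances.* Let $v(x|S)$ be the variance of one component of $u(x)$ given $u$ on a finite set $S$. Given both fields on $S$, the probability that $[u(x)]=[u'(x)]$ is at most
$$\Gamma(x|S)=\min\Bigl(1,\frac1{4\pi v(x|S)}\Bigr).$$
Indeed, Cauchy–Schwarz bounds it by the integral of the squared Gaussian density.

Now $v(x|S)$ is the supremum of $f(x)^2/\int(\Delta f)^2$ over zero-average functions $f$ that vanish on $S$. A rescaled zero-average bump gives
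$$\Gamma(x|S)\le C/r^2\quad\text{if }\operatorname{dist}(x,S)\ge r\text{ and }r\le\rho.\tag{4}$$

Suppose $S$ is $r$-separated and $y\in S$. Let $d_1(y)\le d_2(y)$ be the distances from $y$ to its two nearest neighbors, capped at $\rho$. Put
$$s=s_y=1+\log(d_1/r),\qquad\sigma=\sigma_y=1+\log(d_2/r).$$
Use polar coordinates $(e^\tau,\varphi)$ about $y$, with the nearest neighbor, if any, at angle zero. Consider
$$f_1=e^\tau h_1(\tau)\cos\varphi,\qquad f_2=e^\tau h_2(\tau)\sin\varphi,$$
where $h_k=1$ for $e^\tau\le r$ and $h_k=0$ for $e^\tau\ge d_k$. Both functions have zero average and vanish on $S$. Their Laplacians are orthogonal, and
$$\int(\Delta f_k)^2=\pi\int(h_k''+2h_k')^2d\tau=\pi\int(h_k''^2+4h_k'^2)\,d\tau.$$

Take the $h_k$ to be smoothed linear ramps. For $s\ge s_0(\varepsilon)\ge2$, the two energies are at most $(1+\varepsilon/4)4\pi/s$ and $(1+\varepsilon/4)4\pi/\sigma$. On the circle $|x-y|=r$ we obtain
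$$\Gamma(x|S)\le\frac{1+\varepsilon/4}{r^2(s\cos^2\varphi+\sigma\sin^2\varphi)}.$$
Integrating over the circle gives
$$\frac g2\int\Gamma(x|S)\,r^2d\varphi\le\frac{(1+\varepsilon/4)\pi g}{\sqrt{s\sigma}}.\tag{5}$$

*Step 2: Ordering the coincidences.* Expand $\mathbb Ee^{g\mathcal O}$ as a sum over $m$. The $m$-th term is $g^m/m!$ times the integral of the probability of coincidence at $m$ points.

For almost every configuration, all pairwise distances are distinct. Delete one endpoint of the closest pair, giving each choice weight $1/2$, and repeat until the remaining set is $\rho$-separated. The weights of all outcomes sum to one.

In reverse, we start from a $\rho$-separated set $S$ and add points $x_1,x_2,\dots$ whose distances $r_l$ to the current set decrease. Every such sequence corresponds to exactly one deletion history. Conditioning in this order and using (4),
$$\mathbb Ee^{g\mathcal O}\le\sum_{k\ge0}\frac{(Cg/\rho^2)^k}{k!}\int_{S\in\mathbb T^k\text{ $\rho$-separated}}U(S,\rho)\,dS,\tag{6}$$
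where
$$U(S,r)=\sum_{j\ge0}\Bigl(\frac g2\Bigr)^j\int_{r>r_1>\dots>r_j}\prod_{l\le j}\Gamma(x_l\mid S\cup\{x_1,\dots,x_{l-1}\})\,dx.$$
It remains to prove $U(S,\rho)\le C^{|S|}$.

*Step 3: A majorant.* For $r$-separated $S$, we construct $\Phi(S,r)\ge1$, nondecreasing in $r$, such that for $r\ne1$
$$r\partial_r\log\Phi(S,r)\ge\sum_{y\in S}\frac g2\int\Gamma(x|S)\frac{\Phi(S\cup\{x\},r)}{\Phi(S,r)}\,r^2d\varphi.\tag{7}$$
The integral runs over the points $x$ with $|x-y|=\operatorname{dist}(x,S)=r$. Multiplying (7) by $\Phi$, integrating against $dr/r$ and iterating gives $U\le\Phi$.

For $r<1$, take $\Phi=(1+2\pi gr^2)^{|S|}$. Then (7) follows from $\Gamma\le1$.

For $1\le r\le\rho$, put $\gamma=(1+\varepsilon/2)\pi g$ and
$$w(\sigma)=\frac1{\varepsilon/4+\gamma\log\sigma},\qquad
\Phi=\prod_{y\in S}w(\sigma_y)\exp\Bigl\{Hg\Bigl(\frac1{s_y}+1-\sqrt{\frac{s_y}{\sigma_y}}\Bigr)\Bigr\}.$$
We choose the constant $H$ large, and then $g$ small. The hypothesis gives $1+\varepsilon/4\le w\le4/\varepsilon$ on $[1,1+\log\rho]$. Hence $\Phi$ jumps upward at $r=1$, and $\Phi\le C^{|S|}$. The point $y$ contributes
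$$\frac{\gamma w(\sigma)}\sigma+\frac{Hg}{s^2}+\frac{Hg}2\,\frac{1-s/\sigma}{\sqrt{s\sigma}}\tag{8}$$
to the left side of (7). We show that this covers its contribution to the right side.

Adding $x$ changes $(d_1,d_2)$ for at most twelve old points, two in each $60^\circ$ sector about $x$. The ratio in (7) is therefore at most $(4/\varepsilon)^{13}e^{26Hg}$. If $s<s_0$, then (4) shows that the middle term of (8) suffices.

Suppose $s\ge s_0$. After the addition, the values of $\sigma$ at $x$ and at $y$ are both at least $s-1$. Any other point $y'$ satisfies $|y'-x|\ge|y'-y|/2$, and there are two cases.

- If $|y'-y|\ge d_2(y')/3$, then $\sigma_{y'}$ falls by at most $\log6$.
- Otherwise $y'$ is the unique nearest neighbor of $y$. Its old value of $\sigma$ is at most $\sigma_y+1$, and its new value is at least $s-1$.

Since $\log w$ is $Cg$-Lipschitz, the ratio in (7) is at most
$$(1+CHg)\frac{w(s)^3}{w(\sigma)^2}\le(1+CHg)\bigl(w(\sigma)+C(1-s/\sigma)\bigr).$$
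The last step uses the derivative of $w$ when $s\ge\sigma/2$, and the bounds on $w$ otherwise. Multiply by (5) and use
$$\frac1{\sqrt{s\sigma}}\le\frac1\sigma+\frac{1-s/\sigma}{\sqrt{s\sigma}}.$$
The result is at most the sum of the first and third terms of (8). This proves (7), and (6) finishes the proof. ∎

**Proof of Theorem 1:** If $L<12$, the first claim is trivial and the second follows from $\mathcal O\le L^2$ and Lemma 1(ii). Otherwise let $\rho=\min(R_-,L/4)$.

Let $m=\mathbb E(1_u\mid\xi)$ in the white noise model. Add a second scalar observation $\xi'$ of $u$, with independent noise and strength $g'=\varepsilon g/2$. The relative entropy of $(\xi,\xi')$ with respect to pure noise is at most $\log\mathbb Ee^{(g+g')\mathcal O}$.

It is also at least $\frac{g'}2\mathbb E\|m\|^2$. To see this, use the chain rule, and apply the variational formula for relative entropy to $\sqrt{g'}\,\xi'(m)$ given $\xi$. Proposition 1, with $\varepsilon/2$, now gives $\mathbb E\|m\|^2\le CL^2/\rho^2$. By stationarity,
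$$\mathbb E\sum_zm(0,z)^2\le C/\rho^2.$$

A disc of radius $R+1$ contains $O(R^2)$ lattice points. By Cauchy–Schwarz and stationarity, the success probability of any estimator at any pixel is at most
$$CR\;\mathbb E_0\Bigl(\sum_zZ_N(\{[u(0)]=z\})^2\Bigr)^{1/2},$$
where $\mathbb E_0$ refers to independent images. By Lemma 1(ii) and (3), this converges to $CR\,\mathbb E(\sum_zm(0,z)^2)^{1/2}\le CR/\rho$.

If $L\le R_-$, then $\rho=L/4$. The limiting total variation distance is at most $(\mathbb Ee^{g\mathcal O}-1)^{1/2}\le C\sqrt g$. ∎

### 3.2 An estimator with the same constant

**Proposition 2:** Let $t$ be sufficiently large, $g_1=(1+\varepsilon)/(\pi\log t)$ and $L\ge e^{30t}$. There is a rule with finitely many outputs which, given a scalar observation, either abstains or returns a piecewise affine field $\tilde u$. Each of the following holds with probability at least $1-e^{-L}$.

- At strength $0$, the rule abstains.
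- At any given strength in $[g_1,1]$, it returns $\tilde u$ with $|\tilde u-u|\le e^{3t}$ on a fraction at least $1-3\eta$ of $\mathbb T$.

**Proof:** *Step 1: Scales.* Put $\beta=\varepsilon/4$ and $D=e^{2t}$. Choose $B$ between $De^{t^{\beta/4}}$ and twice that value, so that $\mathbb T$ splits into $M$ square blocks of side $10B$. In each block, mark three squares of side $B$, with lower left corners at the offsets $(B,B)$, $(8B,B)$ and $(B,8B)$.

Choose a smooth radial function $\psi$ of integral zero, supported in a disc of diameter one, and normalized so that
$$|\omega|^{-4}=\int_0^\infty l^3|\hat\psi(l\omega)|^2dl.$$
Splitting this integral at $D$ writes $u=u_f+u_c$, with independent summands.

The field $u_f$ has range of dependence $D$, and its spectral density is at most $\min(|\omega|^{-4},CD^4)$. Define
$$s(h)=\log(D/|h|),\qquad v(h)=|h|^2s(h)/(4\pi).$$
Integrating $\min(\langle\omega,h\rangle^2,4)$ against this density shows that, for $|h|\le D$, each component of $u_f(x+h)-u_f(x)$ has variance at most $v(h)+C|h|^2$. By scaling and a union bound, $|u_f|\le tD$ throughout a given block with probability at least $1-e^{-ct^2}$.

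Let $o_b$ be the oscillation of $\nabla u_c$ over block $b$ and its neighbors. The increments of $\nabla u_c$ have variance at most $C\log(1+|h|^2/D^2)$. Dudley's bound gives
$$\mathbb Eo_b^2\le C\log^2(B/D)\le Ct^{\beta/2}.$$
The spectral density of $u_c$ is at most $C|\omega|^{-4}(1+|\omega|)^{-4}$. By Sobolev's inequality on unit squares, $(\sum_bo_b^2)^{1/2}$ is therefore $CB$-Lipschitz in the Cameron–Martin norm of $u_c$. Gaussian concentration yields
$$\sum_bo_b^2\le CMt^{\beta/2}\tag{9}$$
with probability at least $1-e^{-cM/B^2}$. Note that $M/B^2\ge L^{3/2}$.

Call a block *regular* if $o_b\le t^{\beta/3}$. Under (9), all but a fraction $o(1)$ of the blocks are regular, as $t\to\infty$.

*Step 2: The statistic.* Let $J=\lceil(\log\log t)^2\rceil$ and $s_j=t^{1-(1-\beta)j/J}$. For $1\le j\le J$, define the half-annulus
$$H_j=\{h:h_1>0,\ 2s_j\le s(h)\le s_{j-1}\}.$$
The integral
$$\kappa=\int_{H_j}\frac{dh}{4\pi v(h)}=\pi\Bigl(\frac{(1-\beta)\log t}J-\log2\Bigr)\tag{10}$$
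does not depend on $j$.

A tree of level $0$ is a point $(x,z)\in\mathbb T\times\mathbb Z^2$. A tree of level $j$ is either a tree of level $j-1$, or two such trees whose roots $(x,z)$ and $(x+h,z+\zeta)$ are joined by an edge with $h\in H_j$. The first root is the new root. A tree of level $J$ has $m\le2^J=t^{o(1)}$ vertices, and there are at most $2^{2^J}$ shapes.

Given an affine map $\ell$ with matrix $A$, assign to a tree the weight
$$g_1^{m/2}\prod_ek(h_e,y_e),\qquad y_e=\zeta_e-Ah_e,\qquad k(h,y)=\frac{e^{-|y|^2/2v(h)}}{2\pi v(h)}1\{|y|\le D\}.$$
For a marked square $Q$, let $T(\ell,Q)$ be the integral of this weight against $\prod d\xi$. The integral runs over all trees of level $J$ whose root satisfies $x\in Q$ and $|z-\ell(x)|\le2tB$. The statistic reads $\xi$ only in the *tube* where $\operatorname{dist}(x,Q)\le D$ and $|z-\ell(x)|\le3tB$.

Define $G_0=g_1$ and $G_j=G_{j-1}+\kappa G_{j-1}^2$. Then $G_J$ is the sum of $g_1^m\kappa^{m-1}$ over all shapes. We claim that
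$$\log G_J/\log t\to\infty.\tag{11}$$
The numbers $a_j=\kappa G_j$ satisfy
$$\frac1{a_0}\le\frac J{1+\varepsilon/4},\qquad\frac1{a_j}=\frac1{a_{j-1}}-\frac1{1+a_{j-1}}.$$
They therefore pass $\varepsilon/8$ within $(1-c)J$ steps, and pass $2$ after boundedly many more. Each later step at least squares them. Since $2^{cJ/2}/\log t\to\infty$, (11) follows.

The edges in $H_j$ are much longer than the diameter in $x$ of any tree of level $j-1$. A tree can therefore be recovered from its unordered vertex set. Under pure noise, the variance of $T$ is thus the integral of the squared weight. Since $\sum_\zeta k^2\le(1+Ce^{-t})/(4\pi v(h))$, (10) gives
$$\mathbb E_0T=0,\qquad\mathbb E_0T^2\le Ct^2B^4G_J.\tag{12}$$

We say that $\ell$ *passes* in a block if $T(\ell,Q)\ge B^2G_J/4$ for all three marked squares.

*Step 3: The true affine map passes.* In each block, take the tangent map of $u_c$ at the center. Round its matrix to integer entries, and its value at the center to $B\mathbb Z^2$. Call the result the *true map* of the block.

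Condition on $u_c$, and let $\ell$ be the true map of a regular block. Call a root *near* if $|z-u_c(x)|\le2tD$. All near roots over $Q$ are included in $T$. When $|u_f|\le tD$ on the block, trees with other roots miss the graph of $u$. Their contribution then equals its pure noise version, which obeys (12).

We first bound the mean of the near part $T_{\rm near}$. Averaging over the noise puts every vertex on the graph. Fix the positions of the vertices and set $\nu=t^{-\beta/6}$. Regularity and $s(h)\ge t^\beta$ give
$$y_e/\sqrt{v(h_e)}=V_e+O(\nu),$$
where $V_e$ is the normalized increment of $u_f$ along the edge $e$. Each of the two components of $(V_e)$ has a covariance matrix $\Sigma$ with $\Sigma_{ee}\le1+C\nu$. By Hadamard's inequality,
$$\mathbb E\prod_ee^{-|y_e|^2/2v(h_e)}\ge\frac{e^{-Cm\nu}}{\det(\mathrm{Id}+(1+\nu)\Sigma)}\ge e^{-Cm\nu}2^{-(m-1)}.$$

Requiring $|y_e|\le D$ and a near root reduces the left side by at most $e^{-ct^2}$. This is negligible compared with $2^{-m}$, and $m\nu\to0$. Integrating over positions with (10), and using that the strength is at least $g_1$, we get
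$$\mathbb ET_{\rm near}\ge(1-o(1))B^2G_J.\tag{13}$$

Next we bound the variance. Split $Q$ into cells of side between $D$ and $2D$, and consider the near trees rooted in one cell. Condition on $u$. Fix a shape and the set of vertices that carry noise, so that the other vertices lie on the graph. The second moment of the resulting term is at most $m!$ times the squared norm of its kernel.

We have $k(h,y)\le C|h|^{-1}(|h|+|y|)^{-1}$. Apply Cauchy–Schwarz in the positions of the graph vertices. The squared norm is then at most
$$C^m\Bigl(\int\prod_e|h_e|^{-2}dx\Bigr)\ \sup_{x_{\rm noise}}\sum_{z_{\rm noise}}\int\prod_e(|h_e|+|y_e|)^{-2}dx_{\rm graph},$$
where $1\le|h_e|\le D$ and $|y_e|\le D$.

In each of the two factors, every vertex has exactly one free planar variable. Removing leaves one at a time costs $Ct$ per edge, and the root costs at most $Ct^2D^2$. Summing over shapes and noise sets, the contribution of a cell has second moment at most $t^{C2^J}D^4=\exp(t^{o(1)})D^4$.

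Given $u_c$, the cells have a bounded range of dependence. Hence
$$\operatorname{Var}T_{\rm near}\le\exp(t^{o(1)})B^2D^2\le B^4.$$
By (11)–(13) and Chebyshev's inequality, the true map passes and $|u_f|\le tD$ on the block, with conditional probability $1-o(1)$.

These events have a bounded range of dependence across blocks. Apply Hoeffding's inequality within boundedly many independent classes. Under (9), except with probability $Ce^{-cM}$, at least $(1-\eta)M$ blocks are *good*, meaning that their true map passes and is within $2tB$ of $u$.

*Step 4: Assembling the blocks.* A *list* assigns to each block an affine map with an integer matrix and a central value in $B\mathbb Z^2$. Fix a path that visits each block once, moving between neighbors. Call a list *admissible* if the coefficients of its first map are at most $L^2$ in size and
$$\sum\bigl(|A-A'|^2+|\ell(x')-\ell'(x')|^2/B^2\bigr)\le tM.$$
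The sum runs over consecutive blocks, and $x'$ is the center of the later one.

The increments form an integer vector of dimension less than $6M$ in a ball of radius $\sqrt{tM}$. So there are at most $L^C(Ct)^{3M}\le t^{4M}$ admissible lists. Under (9), the true list is admissible except with probability $Ce^{-cL^2}$.

The rule returns an admissible list that passes in at least $(1-\eta)M$ blocks, and abstains if there is none.

Call a pass *false* if one of its three tubes carries no signal. Given $u$ and a list, the false passes in different blocks are independent. By (12), each has probability at most $Ct^2/G_J$. By (11), the probability that some admissible list has $\eta M$ false passes is at most
$$t^{4M}2^M(Ct^2/G_J)^{\eta M}\le e^{-M}.$$

We may assume $\eta<1/3$. At strength zero every pass is false, so the rule abstains.

At a strength in $[g_1,1]$, the true list shows that the rule returns some $\tilde u$. In at least $(1-3\eta)M$ good blocks, all three tubes of $\tilde u$ meet the graph. In such a block, $\tilde u$ and the true map differ by $O(tB)$ at three well-spread points. Both maps are affine, so the same holds throughout the block. Finally, $CtB\le e^{3t}$, and the failure probabilities sum to less than $e^{-L}$. ∎

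### 3.3 The drop-in posterior

**Proof of Theorem 2:** Define $t$ by $\log t=(1+\varepsilon/2)/(\pi g)$. Put
$$R_1=e^{30t},\qquad L_1=\max(L,R_1),\qquad\delta=\min(\varepsilon,\eta)/20.$$
We use Proposition 2 with parameters $\varepsilon/4$ and $\delta/24$. Its range of strengths then contains $[(1-\delta)^2g,(1+\delta)^2g]$. For $L\ge R_+\ge R_1$, that proposition and Lemma 1(i) already give the claim about $\mathrm{TV}_N$.

*Step 1: Comparison with true posteriors.* Round each row of $\hat P_u$ as follows. Raise the square roots of its entries to the next multiples of $N^{-1/2}$, square them, and normalize. The resulting likelihood $P'$ satisfies $\hat P_u\le2P'$ and $|\sqrt{\hat P_u}-\sqrt{P'}|\le C/\sqrt N$. Each row of $\hat P_u$ is therefore within relative entropy $C/N$ of its rounding. So (2) is at most $C$ times the likelihood of $u$ under $P'$.

On the other hand, (2) is at least the true likelihood, which bounds the normalizing constant of $\hat\Pi$ from below. For every data event $\mathcal E$ and every data-dependent set $\mathcal A$ of fields, it follows that
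$$\mathbb E\bigl[1_{\mathcal E}\,\hat\Pi(u'\in\mathcal A,\ \hat P_{u'}\text{ rounds to }P')\bigr]\le C\,\Pr\nolimits_{P'}(\mathcal E,\ u\in\mathcal A).\tag{14}$$
On the right, the images are generated with likelihood $P'$.

Put $d(P')=\sqrt N\max_{a,b}|P'(a|b)-p(a)|$. For $j\ge1$, at most $(Cj)^C$ roundings have $d(P')\le j$.

*Step 2: Distant likelihoods.* For $j=2^kL_1^{20}\le\sqrt N$, with $k\ge0$, set $U=j^{1/8}$. Consider the statistics
$$\frac1{\sqrt N}\sum_i(1_{X_i=a}-p(a)),\qquad\frac1{\sqrt N}\sum_i\sum_{|z|\le U}(1_{X_i=a}-p(a))(1_{Y_{i+z}=b}-q(b)).$$
Let $p'(a)=\sum_bq(b)P'(a|b)$. Under $P'$, given $u$ with $\|u\|_\infty\le U-1$, their means are
$$\sqrt N(p'(a)-p(a))\quad\text{and}\quad\sqrt Nq(b)(P'(a|b)-p'(a)).$$
The largest absolute mean is comparable to $d(P')$.

Generate each $X_i$ from its moving pixel and an independent uniform variable. Changing one input changes a statistic by at most $CU^4/\sqrt N$. McDiarmid's inequality and (3) bound the probability of a deviation $cj$ by $Ce^{-cj^{1/8}}$.

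Include in $\mathcal E$ the condition that, for every such $j$, all these statistics are at most a small fixed multiple of $j$ in absolute value. Since $d(P_N)\le CL$, the true model violates this with probability at most $Ce^{-L_1}$. If $j\le d(P')<2j$, then $\Pr_{P'}(\mathcal E)\le Ce^{-cj^{1/8}}$. By (14), the roundings with $d(P')\ge L_1^{20}$ have total expected posterior mass at most $Ce^{-L_1}$ on $\mathcal E$.

At most $L_1^C$ roundings remain. It suffices to argue along subsequences on which each has the form in Lemma 1(i), with some parameter $\theta'$. We may then construct our remaining rules in the white noise model.

*Step 3: Intermediate likelihoods.* Suppose $L\ge R_1$ and $|\theta'-\theta|\ge\delta|\theta|$. We construct a test between these two parameters. Label them $\theta_1,\theta_2$ with $|\theta_1|\ge|\theta_2|$. Then $|\theta_1-\theta_2|\ge\delta|\theta_1|/2$.

Put $\alpha=(1-\delta)|\theta|/|\theta_1|$. Using fresh white noise $W'$, form
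$$\xi_1=\alpha\xi+\sqrt{1-\alpha^2}\,W',\qquad\xi_2=\sqrt{1-\alpha^2}\,\xi-\alpha W'.$$
These are independent given $u$. Apply Proposition 2 to the component of $\xi_1$ along $\theta_1$, using the zero field if the rule abstains. Integrate $\xi_2/(L\sqrt{1-\alpha^2})$ over the offsets within $e^{3t}+1$ of the resulting field.

Under $\theta_k$, the outcome is $a\theta_k$ plus Gaussian noise of standard deviation $O(e^{3t})$, where $a\in[0,1]$ is the fraction of the graph captured. Under $\theta_1$, we have $a\ge1-\delta/8$ except with probability $e^{-L}$.

Since $|\theta_2|\le|\theta_1|$, the distance from $\theta_1$ to the segment $[0,1]\theta_2$ is at least $|\theta_1-\theta_2|/2$. The two ranges of possible means are therefore at least $\delta\sqrt g\,L/8$ apart. This gives a test with both errors at most $2e^{-L}$.

Include in $\mathcal E$ the condition that all these tests accept $\theta$. By (14), the corresponding roundings have total expected mass at most $L^Ce^{-L}$ on $\mathcal E$. Rounding changes $\sqrt N\hat P_{u'}$ by $O(1)$, while $|\theta|=\sqrt g\,L$ is large. This proves the claim about recovering $\theta$.

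*Step 4: The remaining likelihoods.* If $L\ge R_1$, let $\tilde u$ be the output of Proposition 2 for the component of $\xi$ along $\theta$. This single rule succeeds for every $\theta'$ within $\delta|\theta|$ of $\theta$. If $L<R_1$, omit Step 3 and take $\tilde u=0$.

Let $\mathcal A$ consist of the fields that differ from $\tilde u$ by more than $R_1^2$ at more than $\delta N$ pixels. By Proposition 2 in the first case, and by (3) in the second,
$$\limsup_N\Pr\nolimits_{P'}(u\in\mathcal A)\le e^{-L_1}$$
for the true likelihood and for every remaining $P'$.

Now sum (14) over all roundings. Except with asymptotic probability $L_1^Ce^{-L_1}$, the event $\mathcal E$ holds and neither $u$ nor $u'$ lies in $\mathcal A$. In that case $|u'-u|\le2R_1^2\le R_+$ at all but $2\delta N$ pixels. For small $g$ we have $2\delta+L_1^Ce^{-L_1}\le\eta$. ∎

## 4 Conclusion

For planar i.i.d. images with mutual information of order $1/N$ and a thin-plate displacement, we have obtained i) a sharp detection threshold at $4\pi\lambda NI\log\log(1/\lambda)=1$, ii) a doubly exponential law for the best registration error, with its exact constant, and iii) a proof that the drop-in posterior attains this law.

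The two theorems also bear on validation. When $g$ is small and $L\ge R_+$, the histogram of a posterior sample recovers the true intensity relation. Yet by Theorem 1, that sample misplaces almost every pixel. A correct joint histogram therefore does not certify a correct registration.

Our results concern posterior samples and make no claim about the MAP field. They also take $N\to\infty$ first. Bounds for finite $N$, spatially correlated images and three-dimensional volumes are not treated here.
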